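# A Short Proof of Strong Convergence for Fixed Point and Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Yu and Liang: in a real Hilbert space, an anchored iteration converges strongly to the nearest common solution, assumed to exist, of a fixed point problem for a strict pseudocontraction and two inclusions, each for the sum of a maximal monotone operator and an inverse strongly monotone mapping. Their three conditions on successive differences of the parameters are dropped, and their other conditions are kept. The proof consists of one monotonicity inequality, one norm identity and one weak limit. It needs no preliminary bound on the iterates and no auxiliary lemma on sequences.

## 1. Introduction and Preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\rightharpoonup$ for weak convergence, $F(S)$ for the set of fixed points of $S$, and $P_Ku$ for the point nearest to $u$ in a nonempty closed convex set $K$.

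Following Browder and Petryshyn [3], we call $S:C\to C$ a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, when
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.\tag{1.1}$$
The case $\kappa=0$ is that of a *nonexpansive* mapping. We call $A:C\to H$ *$\alpha$-inverse strongly monotone*, where $\alpha>0$, when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.\tag{1.2}$$
With $h=(I-S)x-(I-S)y$, the left side of (1.1) is $\|x-y-h\|^2$. Expanding it shows that (1.1) says exactly that $I-S$ is $\frac{1-\kappa}{2}$-inverse strongly monotone.

An operator $M:H\to2^H$, with domain $D(M)=\{x:Mx\neq\emptyset\}$, is *monotone* when $\langle f-g,x-y\rangle\ge0$ for all $f\in Mx$ and $g\in My$. It is *maximal monotone* when, in addition, it has no proper monotone extension. In that case the resolvent $J_r^M=(I+rM)^{-1}$ is a single-valued mapping of $H$ into $D(M)$ for each $r>0$ (Minty [9]).

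Iiduka and Takahashi [6] in 2005, and Y. Yao and J.-C. Yao [16] in 2007, used anchored iterations to find a fixed point of a nonexpansive mapping that also solves a variational inequality. In 2011, Yu and Liang [17] treated strict pseudocontractions and inclusions by the scheme
$$
\begin{aligned}
y_n&=J^W_{s_n}(x_n-s_nBx_n),\\
z_n&=J^M_{r_n}(y_n-r_nAy_n),\\
w_n&=\delta_nz_n+(1-\delta_n)Sz_n,\\
x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_nw_n,\qquad n\ge1.
\end{aligned}\tag{1.3}
$$

**Theorem YL** ([17, Theorem 2.1]; see Remark 2.4 on misprints). *Suppose that the hypotheses of Theorem 2.1 below hold, and also that*
$$r_{n+1}-r_n\to0,\qquad s_{n+1}-s_n\to0,\qquad\delta_{n+1}-\delta_n\to0.\tag{1.4}$$
*Then $\{x_n\}$ converges strongly to the point of $F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)$ nearest to $u$.*

Their proof quotes six lemmas, including the sequence lemmas of Suzuki [12] and Xu [14]. Most of it is spent showing that $x_{n+1}-x_n$ and several residuals tend to zero.

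In 2012, Aoyama, Kimura and Kohsaka [2, Theorem 4.1] gave a general principle, which has the following form in Hilbert space (see also [1]).

**Theorem AKK.** *Let $U_n:C\to C$ have a nonempty set $K$ of common fixed points, with $\|U_nx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(U_n)$. Suppose that for each bounded sequence $\{v_n\}$ in $C$:*

(i) *if $\|v_n-p\|-\|U_nv_n-p\|\to0$ for some $p\in K$, then $v_n-U_nv_n\to0$;*

(ii) *if $v_n-U_nv_n\to0$, then all weak cluster points of $\{v_n\}$ lie in $K$.*

*If $u,x_1\in C$, $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the iterates $x_{n+1}=\alpha_nu+(1-\alpha_n)U_nx_n$ converge strongly to $P_Ku$.*

Arguments of this kind give the shortest earlier route to Theorem YL that we know. They already make (1.4) unnecessary, so we claim no novelty for its removal. Written out in full, that route has four parts.

1. Prove that the iterates are bounded.
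2. Derive two recursive estimates, one for the residuals and one involving $\langle u-q,x_{n+1}-q\rangle$, where $q$ is the expected limit.
3. Identify weak cluster points, for instance by comparing step sizes as in [7] and applying the demiclosedness principle.
4. Conclude with Xu's lemma and a case distinction based on Maingé's lemma [8], or with a lemma that packages the two [5, 11].

The proof below uses a single recursive estimate and examines only the indices at which that estimate fails to give the desired decrease. At those indices, the failure itself shows that the iterates are bounded, that the residuals vanish, and that the iterates are closer to $u$ than the nearest solution is, by a fixed margin. A weak limit then gives a contradiction. Thus part 1 disappears, part 2 becomes one estimate, and part 4 reduces to $\prod(1-\alpha_k)\to0$. Part 3 follows, for all three problems, from the same inequality that controls the residuals.

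Several ingredients are borrowed. Keeping the negative squared distance to the anchor in the estimate is customary for Halpern's iteration in CAT(0) spaces; see Saejung [10]. Absorbing the residual into the error term to avoid a case distinction is also a known device, used together with a boundedness step and Xu's lemma; compare [13, 15]. The conclusions of the following lemma are known as well; see [4] for (a) and compare [7] for (b). Our contribution is the shorter argument obtained by combining these ideas.

Apart from the existence of resolvents and nearest points, we use only three textbook facts: bounded sequences in $H$ have weakly convergent subsequences, $C$ is weakly closed, and the norm is weakly lower semicontinuous.

**Lemma 1.1.** *Let $B:C\to H$ be $\beta$-inverse strongly monotone and let $W:H\to2^H$ be maximal monotone. Put $Z=(B+W)^{-1}(0)\subset C$ and $T_s=J_s^W(I-sB):C\to H$ for $s>0$.*

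(a) *For $x\in C$ and $p\in Z$,*
$$\|T_sx-p\|^2\le\|x-p\|^2-\Big(1-\frac{s}{2\beta}\Big)\|x-T_sx\|^2.$$

(b) *If $x_n\in C$, $x_n\rightharpoonup p$, $\inf s_n>0$ and $x_n-T_{s_n}x_n\to0$, then $p\in Z$.*

(c) *$Z$ is closed and convex.*

*Proof.* By definition, $y=T_sx$ if and only if $(x-y)/s-Bx\in Wy$. In particular, $Z=F(T_s)$ for every $s>0$.

For $x,p\in C$, put $v=x-T_sx$, $v'=p-T_\beta p$ and $h=Bx-Bp$, so that $T_sx-T_\beta p=(x-p)-(v-v')$. Use the monotonicity of $W$, then the inverse strong monotonicity of $B$, and then complete the square:
$$
\begin{aligned}
\Big\langle\frac vs-\frac{v'}{\beta},\,T_sx-T_\beta p\Big\rangle
&\ge\langle h,T_sx-T_\beta p\rangle\\
&\ge\beta\|h\|^2-\langle h,v-v'\rangle\ \ge\ -\frac{\|v-v'\|^2}{4\beta}.
\end{aligned}\tag{1.5}
$$

(a) Here $v'=0$, so (1.5) gives $2\langle v,T_sx-p\rangle\ge-\frac{s}{2\beta}\|v\|^2$. Insert this in
$$\|x-p\|^2=\|T_sx-p\|^2+2\langle v,T_sx-p\rangle+\|v\|^2.$$

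(b) Since $p\in C$, we may apply (1.5) with $x=x_n$ and $s=s_n$. Then $v$ and $v/s$ tend strongly to $0$, while $T_{s_n}x_n-T_\beta p\rightharpoonup v'$. In the limit, $-\|v'\|^2/\beta\ge-\|v'\|^2/(4\beta)$. Hence $v'=0$, that is, $p\in Z$.

(c) A point $p\in C$ lies in $Z$ if and only if $\|T_\beta x-p\|^2\le\|x-p\|^2$ for all $x\in C$: use (a) in one direction and $x=p$ in the other. Each of these conditions is a continuous affine inequality in $p$. $\square$

## 2. Main Results

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $M,W:H\to2^H$ be maximal monotone with domains contained in $C$. Let $S:C\to C$ be a $\kappa$-strict pseudocontraction, and let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, respectively. Suppose that*
$$\mathcal F:=F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\ne\emptyset.$$
*Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy $\alpha_n+\beta_n+\gamma_n=1$, and suppose that, for some constants $a,b,c,d,e$,*

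(a) $0<a\le r_n\le b<2\alpha$;

(b) $0<c\le s_n\le d<2\beta$;

(c) $\kappa\le\delta_n\le e<1$;

(d) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;

(e) $0<\liminf\beta_n\le\limsup\beta_n<1$.

*Then, for all $u,x_1\in C$, the sequence $\{x_n\}$ defined by (1.3) converges strongly to $q=P_{\mathcal F}u$.*

*Proof.* All points in (1.3) lie in $C$. The three moves $x_n\mapsto y_n\mapsto z_n\mapsto w_n$ are the mappings $T_s$ of Lemma 1.1 for the pairs
$$(B,W),\qquad(A,M),\qquad(I-S,0),$$
with step sizes $s_n$, $r_n$ and $1-\delta_n\in[1-e,1-\kappa]$, respectively. By Lemma 1.1(c), $\mathcal F$ is closed and convex, so $q$ is well defined.

*Step 1. A recursive estimate.*

Put $\theta=\min\{1-\frac b{2\alpha},\,1-\frac d{2\beta}\}>0$. Apply Lemma 1.1(a) to each move. For the third move the coefficient $1-\frac{1-\delta_n}{1-\kappa}$ is nonnegative, so
$$\|w_n-q\|^2\le\|x_n-q\|^2-\theta\|x_n-y_n\|^2-\theta\|y_n-z_n\|^2.$$
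Substitute this in the identity for the squared norm of a convex combination,
$$
\begin{aligned}
\|x_{n+1}-q\|^2={}&\alpha_n\|u-q\|^2+\beta_n\|x_n-q\|^2+\gamma_n\|w_n-q\|^2\\
&-\alpha_n\beta_n\|u-x_n\|^2-\alpha_n\gamma_n\|u-w_n\|^2-\beta_n\gamma_n\|x_n-w_n\|^2.
\end{aligned}
$$
The result is
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\|u-q\|^2-\alpha_nD_n-\gamma_nR_n,\tag{2.1}$$
where
$$
\begin{aligned}
D_n&=\beta_n\|u-x_n\|^2+\gamma_n\|u-w_n\|^2,\\
R_n&=\theta\|x_n-y_n\|^2+\theta\|y_n-z_n\|^2+\beta_n\|x_n-w_n\|^2.
\end{aligned}
$$

*Step 2. For each $\varepsilon>0$, all sufficiently large $n$ satisfy*
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\varepsilon.\tag{2.2}$$

Suppose that (2.2) fails on an infinite set $N$ of indices. All limits in this step are taken along $N$. By (2.1),
$$\alpha_nD_n+\gamma_nR_n<\alpha_n\big(\|u-q\|^2-\varepsilon\big),\qquad n\in N.$$
Both terms on the left are nonnegative. Hence $\alpha_n>0$ on $N$, and
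$$D_n<\|u-q\|^2-\varepsilon,\qquad\gamma_nR_n\to0.\tag{2.3}$$

By (d) and (e), $\beta_n$ and $\gamma_n$ are eventually bounded away from $0$. So the first part of (2.3) shows that $\{x_n\}_{n\in N}$ is bounded. The second shows that $x_n-y_n$, $y_n-z_n$ and $x_n-w_n$ tend to $0$, and hence so does $z_n-w_n$. After passing to an infinite subset of $N$, the sequences $x_n,y_n,z_n$ have a common weak limit $p$. Lemma 1.1(b), applied to each move, gives $p\in\mathcal F$.

Since $\{x_n\}_{n\in N}$ is bounded, $x_n-w_n\to0$ and $\beta_n+\gamma_n\to1$, we have $D_n-\|u-x_n\|^2\to0$. Therefore
$$\|u-p\|^2\le\liminf\|u-x_n\|^2=\liminf D_n\le\|u-q\|^2-\varepsilon.$$
This is impossible, because $q$ is the point of $\mathcal F$ nearest to $u$.

*Step 3. Convergence.*

Fix $\varepsilon>0$, and let (2.2) hold for $n\ge m$. Subtracting $\varepsilon$ from both sides and iterating gives
$$\|x_{n+1}-q\|^2-\varepsilon\le\big(\|x_m-q\|^2-\varepsilon\big)\prod_{k=m}^n(1-\alpha_k).$$
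The product tends to $0$ because $\sum\alpha_k=\infty$. Thus $\limsup\|x_n-q\|^2\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to q$. $\square$

Theorem 2.1 contains Theorem YL. The two consequences drawn in [17] also follow without (1.4). The first is the case $\kappa=\delta_n=0$.

**Corollary 2.2.** *Let $S:C\to C$ be nonexpansive, and keep the hypotheses of Theorem 2.1 other than (c). For $u,x_1\in C$, the sequence defined by*
$$y_n=J^W_{s_n}(x_n-s_nBx_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSJ^M_{r_n}(y_n-r_nAy_n)$$
*converges strongly to $P_{\mathcal F}u$.*

The second concerns three strict pseudocontractions. We take all three to map $C$ into itself, so that the iteration is defined.

**Theorem 2.3.** *Let $S,U,V:C\to C$ be strict pseudocontractions with constants $\kappa,\mu,\nu$, respectively, and let $\mathcal F:=F(S)\cap F(U)\cap F(V)\neq\emptyset$. Suppose that $0<a\le r_n\le b<1-\mu$ and $0<c\le s_n\le d<1-\nu$, and let $\alpha_n,\beta_n,\gamma_n,\delta_n$ be as in Theorem 2.1. For $u,x_1\in C$, the sequence defined by*
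$$
\begin{aligned}
y_n&=(1-s_n)x_n+s_nVx_n,\qquad z_n=(1-r_n)y_n+r_nUy_n,\\
x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta_nz_n+(1-\delta_n)Sz_n\big)
\end{aligned}
$$
*converges strongly to $P_{\mathcal F}u$.*

*Proof.* The mappings $A=I-U$ and $B=I-V$ are inverse strongly monotone with constants $\frac{1-\mu}2$ and $\frac{1-\nu}2$. Let $M=W$ be the normal cone operator of $C$, the maximal monotone operator whose resolvents all equal $P_C$. Then $(A+M)^{-1}(0)=F(P_CU)=F(U)$, and likewise $(B+W)^{-1}(0)=F(V)$. Since $C$ is convex, (1.3) reduces to the stated iteration, and Theorem 2.1 applies. $\square$

**Remark 2.4.** We have read the statement in [17] as its proof requires. The bound in (b) is $2\beta$. The relation $\alpha_n+\beta_n+\gamma_n=1$ is omitted from the statement there but is used from its first step onward. The upper limit in (e) is printed as a second lower limit, although the proof applies Suzuki's lemma, which assumes $\limsup\beta_n<1$.

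The theorem is false if either of the last two corrections is left out. To see this, take $H=C=\mathbb R$, $A=B=M=W=0$, $\kappa=\delta_n=0$, $u=x_1=1$ and $\alpha_n=1/(n+1)$.

- Let $S=I$ and $\beta_n=\gamma_n=1/4$. Then $x_{n+1}=\alpha_n+x_n/2$, so $x_n\to0$, whereas $q=1$.
- Let $S=0$, so that $q=0$. Put $\beta_n=1/2$ when $n$ is a power of $2$ and $\beta_n=n/(n+1)$ otherwise, and put $\gamma_n=1-\alpha_n-\beta_n$. Then $\liminf\beta_n=1/2$. We have $(n+1)x_{n+1}\ge1$ for $n=2^k$, and $(n+1)x_{n+1}=1+nx_n$ for $2^k<n<2^{k+1}$. Hence $x_{2^{k+1}}\ge1/2$ for all $k$.
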